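# A Representer Theorem for the Depth of Analytic Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal control formulation of deep learning, a residual network is a time discretization of a controlled differential equation, and depth-adaptive training approaches the continuous problem by adding layers indefinitely. We show that, for analytic architectures, a bounded number of layers suffices on a finite training set, whatever the position of the samples. Consider a continuous-depth network with state dimension $n$ and one-hidden-layer blocks of width at least $n$. Its activation belongs to an analytic class that contains tanh, sigmoid, softplus, SiLU and GELU. Suppose that its horizon, weights and sample trajectories are bounded by $K$. We prove that its outputs on any $N$ samples are reproduced *exactly* by a residual network with nonuniform steps and at most $nN(K\log(3nN)/\delta)^C$ layers, at a price of order $\delta$ in the horizon and the regularization. At fixed width, the dependence on $N$ is optimal up to logarithms. A second theorem treats arbitrary sign-symmetric analytic blocks that include single neurons, under hard weight constraints. In fixed dimension and with extra time $\delta$, exact reproduction then takes at most $\exp(C\log^2(N/\delta))$ layers. Both theorems are existence results.

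## 1 Introduction

### 1.1 Context

A residual network can be read as an explicit Euler scheme, and its training as an optimal control problem [14]. Aghili and Mula [1] used this reading to let the training procedure choose the depth. Their algorithm tightens the time-integration tolerance across the iterations, so that the depth grows without bound. This raises a question that precedes any choice of algorithm: *given $N$ samples, at which depth has a network exhausted what the continuous model can do on them?*

For width, the answer is classical. By Carathéodory's theorem, the values on $N$ samples of an infinitely wide hidden layer are reproduced by about $N$ neurons per output, with no increase in the $\ell^1$ cost [3, 22]. The loss function and the position of the samples play no role.

This argument does not apply to depth, because layers are composed and not added. One could instead discretize finely and repair the remaining error with a few interpolating layers. The cost of the repair then depends on the conditioning of an interpolation problem. For analytic activations with bounded weights, this conditioning deteriorates rapidly with $N$, and it is unbounded when samples approach each other.

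### 1.2 Contribution of the present work

1. **Nearly linear depth** (Theorem 1). For one-hidden-layer blocks with the usual analytic activations, any control with bounded horizon, weights and trajectories is reproduced exactly by $nN\operatorname{polylog}(nN)$ layers.
   - The horizon and a regularizer of polynomial growth increase by $O(\delta)$. The depth is polynomial in $1/\delta$.
   - No separation of the samples is needed, and the bound is nearly linear in the dimension.
   - For tanh, sigmoid, softplus and SiLU, a bound $\alpha\ge1$ on the inner weight matrices is preserved up to a factor $1+\delta$.
   - At fixed width, order $N$ layers are necessary in the worst case (Proposition 3).

2. **General blocks under hard constraints** (Theorem 4). Fix a compact, sign-symmetric family of analytic blocks that contains single neurons, and a bounded region for the trajectories. We use only blocks of this family, and extra time $\delta$.
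   - Exact reproduction takes a number of layers that is quasi-polynomial in $N/\delta$.
   - For fixed $\delta$, uniform accuracy $\varepsilon$ takes $\exp(O((\log\log\frac1\varepsilon)^2))$ layers, fewer than any power of $1/\varepsilon$.

Both proofs rest on one mechanism. Carathéodory's theorem compresses a short stretch of the dynamics correctly to first order. The second-order error is measured in a norm in which further layers can cancel it cheaply, however badly conditioned the samples are. Repeating the cancellation gives a Newton iteration, which a fixed point argument terminates.

### 1.3 Potential impact, limitations and extensions

Under the above assumptions, the results put a ceiling on the depth that an adaptive method has to consider. The ceiling does not depend on the loss function, so it also covers interpolation at nearly minimal norm.

The following limitations should be kept in mind.

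- We do not prove that a training algorithm finds these networks, and we do not use the convergence theorem of [1].
- The time steps are nonuniform and some are extremely small. The exponents are not optimized.
- The correcting layers of Theorem 1 may have larger biases than the given control. For GELU they may also have larger inner weights. Both are charged to the budget $\delta$.
- The constants of Theorem 4 depend on the dimension, and we do not claim that its bounds are sharp.
- ReLU is not covered.

### 1.4 Outline of the paper

Section 2 fixes the notation and discusses earlier work. Section 3 states the results. Section 4 removes a very small error exactly. Sections 5 and 6 prove the two theorems, and Section 7 concludes. One technical lemma is deferred to Appendix A.

## 2 From deep learning to optimal control

### 2.1 Continuous and discrete networks

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|A\|$ for the largest $\ell^1$ norm of a row of $A$. We set $\Omega=[-K,K]^n$ with $K\ge2$, and $\Omega_r$ is its open $r$-neighborhood in $\mathbb C^n$. A holomorphic function is called *real* if it takes real values at real points.

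Let $(x_i,y_i)_{i\le N}$ be the samples. A measurable control $(\theta_t)_{0\le t\le T}$ defines trajectories and a sampled cost,

$$
\dot u^i_t=f(u^i_t,\theta_t),\quad u^i_0=x_i,\qquad
\mathcal J_{\mathcal S_N}=\frac1N\sum_{i=1}^N\Phi(u^i_T,y_i)+\int_0^TR(\theta_t)\,dt .
$$

A *residual network* of depth $L$ is a recursion

$$
u_\ell=u_{\ell-1}+h_\ell f(u_{\ell-1},\theta_\ell),\qquad h_\ell>0,\quad 1\le \ell\le L .
$$

Its *duration* is $\sum h_\ell$ and its *regularization* is $\sum h_\ell R(\theta_\ell)$. It *reproduces* the control if it maps $x_i$ to $u^i_T$ for every $i$.

### 2.2 Related works

Depth adaptivity has been pursued since [1] through a posteriori error indicators [10, 13]. The comparisons between residual networks and neural ODEs in [16, 24] give errors of order $1/L$ under regularity in time. Algebraic rates are also the rule for narrow flows that imitate wide ones [9] and for discretized control systems [25]. Order barriers for forward splitting schemes are studied in [5].

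Exact interpolation with $O(N)$ switches is known for ReLU neural ODEs [2, 23], and finite-depth interpolation results appear in [15]. These constructions do not compete with the cost of a given control. The minimal horizon is identified with a sub-Finsler distance in [7], where the number of layers is unrestricted. The deep representer theorems of [19] and the compression theorem of [26] reduce the width at fixed depth. We know of no earlier bound on the depth that combines exactness, nearly unchanged cost and independence of the position of the samples.

Several tools are borrowed:

- Fourier representations of neurons [4, 11];
- polynomials as derivatives of neurons [17];
- interpolation that remains stable for coalescing nodes [12];
- Newton iterations on shrinking complex domains [18].

Section 6 is inspired by the Solovay–Kitaev recursion [8]. Identity (A.1) is of the kind used in the representation theory of vector fields [6].

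## 3 Setting and main results

### 3.1 One-hidden-layer blocks

We consider the following assumptions on a real activation $\sigma$, in which $c,C,\beta>0$.

- **(A1)** $\sigma$ is analytic near $0$, and $|\sigma^{(k)}(0)|+|\sigma^{(k+1)}(0)|\ge c^{k+1}$ for all $k\ge0$.
- **(A2)** $\sigma$ is holomorphic in the strip $|\operatorname{Im}\zeta|<\beta$, where $|\sigma''(\zeta)|\le C(\beta-|\operatorname{Im}\zeta|)^{-C}e^{-c|\operatorname{Re}\zeta|}$.
- **(A3)** With the same $\beta$, the transform $\widehat{\sigma''}(\omega)=\int\sigma''(b)e^{-i\omega b}db$ has modulus at least $ce^{-\beta\omega}$ for all large $\omega$.

The Taylor series and explicit formulas of tanh, sigmoid, softplus, SiLU and GELU give (A1) and (A2). Assumption (A3) holds for the first four, with $\beta=\pi/2$ for tanh and $\beta=\pi$ for the other three. Indeed, the moduli of their transforms are respectively

$$
\frac{\pi\omega^2}{\sinh(\pi\omega/2)},\qquad \frac{\pi\omega^2}{\sinh\pi\omega},\qquad \frac{\pi\omega}{\sinh\pi\omega},\qquad \frac{\pi^2\omega^2\cosh\pi\omega}{\sinh^2\pi\omega}.
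$$

Let $f(u,\theta)=W\sigma(Au+b)$, with $W\in\mathbb R^{n\times p}$ and $p\ge n$. A layer is *diagonal* if its field is $(w_j\sigma(a_j\cdot u+b_j))_{j\le n}$ with $w_j\in\{0,\pm1\}$, all unused parameters being zero.

**Theorem 1.** *Assume (A1) and (A2). Let $R$ be continuous, $q\ge0$ and $0<\delta\le1/2$. Consider a control such that*

$$
T,\ \|W_t\|,\ \|A_t\|,\ |b_t|,\ |u^i_t|\ \le K\qquad\text{for all }t\text{ and }i .
$$

*It is reproduced by a residual network of depth*

$$
L\le nN\left(\frac{K\log(3nN)}{\delta}\right)^{C},
$$

*where $C$ depends only on $\sigma$ and $q$. The network consists of:*

- *main layers, whose parameters are values of the control, with $\sum h_\ell=T$ and $\sum h_\ell R(\theta_\ell)=\int_0^TR(\theta_t)\,dt$;*
- *correcting layers, which are diagonal, with $\sum h_\ell(1+\|A_\ell\|+|b_\ell|)^q\le\delta$.*

*If (A3) also holds and $\|A_t\|\le\alpha$ with $1\le\alpha\le K$, then all layers can be chosen with $\|A_\ell\|\le(1+\delta)\alpha$.*

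*The same conclusions hold if the control is replaced by a residual network of any depth and of duration $T$ whose parameters and hidden states obey these bounds.*

The theorem applies within the architecture $\tanh(Au+b)$ of [1]. Since tanh is odd, diagonal layers have that form.

**Corollary 2.** *In Theorem 1, let $R(\theta)$ be $\lambda/n$ times the sum of the squares of the parameters, with $\lambda>0$. The control is reproduced by a network of duration exactly $T$ whose regularization is at most*

$$
\Big(1+\frac\delta T\Big)\Big(\int_0^TR(\theta_t)\,dt+\lambda\delta\Big).
$$

*Its depth obeys the bound of Theorem 1, which involves neither $\lambda$ nor $\Phi$.*

*Proof.* Take $q=2$. The correcting layers contribute at most $\lambda\delta$. Let $T'\in[T,T+\delta]$ be the duration. Replacing each $(h,W)$ by $(hT/T',WT'/T)$ leaves the network map unchanged and multiplies the regularization by at most $T'/T$. ∎

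**Proposition 3.** *Assume (A1), (A2) and $0<T\le K$, and let the $x_i$ be distinct interior points of $\Omega$. Some control satisfying the bounds of Theorem 1 is not reproduced by any network with fewer than $nN/(2np+p+1)$ layers, whatever its weights.*

The proof is given in Section 4.

### 3.2 General blocks with constrained weights

We now let $f$ be general and restrict the parameters to a set $\Theta$. The fields $f(\cdot,\theta)$ with $\theta\in\Theta$ are called *admissible*.

- **(B1)** $\Theta$ is compact. For some $r>0$, $f$ is bounded and continuous on $\Omega_r\times\Theta$, and it is real and holomorphic in $u$.
- **(B2)** The opposite of an admissible field is admissible.
- **(B3)** For some $\sigma$ satisfying (A1), the fields $\sigma(a\cdot u+b)e_j$ are admissible for all $j$ and all sufficiently small $(a,b)$.

**Theorem 4.** *Assume (B1)–(B3) and let $T>0$. There is a constant $C$, depending on $n,f,\Theta,K,T$, such that the following holds for every $\Theta$-valued control and every $0<\delta\le1/2$.*

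1. *If the $N$ sample trajectories stay in $\Omega$, the control is reproduced by a network of depth at most $\exp(C\log^2(N/\delta))$.*
2. *For $0<\varepsilon\le1/8$, a network of depth at most $(\log(1/\varepsilon)/\delta)^{C\log\log(1/\varepsilon)}$ approximates $u_T$ within $\varepsilon$, simultaneously for all inputs whose trajectories stay in $\Omega$.*

*In both cases all parameters lie in $\Theta$ and the duration is at most $T+\delta$.*

Two remarks are in order.

- The assumptions hold for $\tanh(Au+b)$ with all parameters in $[-1,1]$, as in the regression experiments of [1]. They also allow analytic blocks with several hidden layers.
- The extra time cannot be removed from part 1. Take that architecture with $n=N=1$, $x_1=1$ and $A_t=b_t=1$. The trajectory solves $\dot U=\tanh(U+1)$ and is strictly convex. By induction on the layers, every admissible network of duration at most $T$ ends strictly below $U(T)$.

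## 4 Exact correction of a small error

Set

$$
X=C_0\,nNK/\delta ,
$$

where $C_0$ is a sufficiently large constant. In this section only (A1) is assumed, except in the proof of Proposition 3.

Fix a small $c_0\in(0,1]$ such that $\sigma$ is holomorphic and bounded on the disc of radius $4c_0$. A *small neuron* is a function $\sigma(a\cdot z+b)$ with $|a|_1\le c_0/K$ and $|b|\le c_0$. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

Let $v_1,\dots,v_N\in\Omega$ be arbitrary, and write $\varphi(v)=(\varphi(v_i))_{i\le N}$.

**Lemma 5.** *For $\varphi\in C^N(\Omega)$, the vector $\varphi(v)$ is a linear combination of the vectors $\psi(v)$, with $\psi$ a small neuron, of mass at most $e^{X^3}\|\varphi\|_{C^N}$. If $\varphi$ is real and holomorphic on $\Omega_\rho$ with $\rho\ge e^{-X}$, the mass is at most $e^{2X^3}\sup_{\Omega_\rho}|\varphi|$.*

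*Proof.* Here $\|\varphi\|_{C^N}$ is the largest supremum of a partial derivative of order at most $N$. Normalize it to $1$, and write

$$
\varphi(x)=\varphi(v_1)+\sum_j(x-v_1)_j\,\varphi_j(x),\qquad \varphi_j(x)=\int_0^1\partial_j\varphi(v_1+t(x-v_1))\,dt .
$$

Then $\|\varphi_j\|_{C^{N-1}}\le1$. Expand each $\varphi_j$ in the same way at $v_2$, and continue up to $v_N$. Each term of the final remainder contains a coordinate of $x-v_i$ for every $i$, so it vanishes at all the $v_i$. Hence $\varphi$ agrees on $v$ with a polynomial of degree less than $N$, whose coefficients have mass at most $\sum_{k<N}(n(K+1))^k\le X^N$.

For each $k<N$ there is $|b_k|\le c_0$ with $|\sigma^{(k)}(b_k)|\ge X^{-CN}$. Indeed, by (A1), either $b_k=0$ works or $|\sigma^{(k+1)}(0)|\ge c^{k+1}/2$. In the second case, Cauchy's bound on $\sigma^{(k+2)}$ shows that $\sigma^{(k)}$ varies by at least $bc^{k+1}/4$ between $0$ and $b=X^{-C'N}$, and one of these two points works.

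For a multi-index $\mathbf k$ of length $k$,

$$
\sigma^{(k)}(b_k)\,x^{\mathbf k}=\partial_a^{\mathbf k}\,\sigma(a\cdot x+b_k)\big|_{a=0}.
$$

Replace this derivative by the forward difference quotient of step $h$. By Cauchy's estimates in $(a,x)$, this approximates $x^{\mathbf k}$ in $C^N(\Omega)$ within $hX^{CN}$, by small neurons of mass at most $(2/h)^NX^{CN}$.

Take $h=X^{-C''N}$ with $C''$ large. Then $\varphi(v)$ is a combination of mass at most $X^{CN^2}\le e^{X^3}/2$, plus a vector $\tilde\varphi(v)$ with $\|\tilde\varphi\|_{C^N}\le1/2$. Iterating proves the first claim, since the convex hull of the vectors $\pm\psi(v)$ is compact. The second claim follows from Cauchy's estimates. ∎

**Lemma 6.** *Let $Z:\Omega_\rho\to\mathbb C^n$ be real and holomorphic, with $\rho\ge e^{-X}$ and $|Z|\le e^{-X^4}$. There is a network of depth at most $nN$ and duration at most $e^{-X}$ that maps every $v_i+Z(v_i)$ exactly to $v_i$. Its fields have the form $\pm\psi e_j$, with $\psi$ a small neuron.*

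*Proof.* We may assume $\rho\le1$. Choose small neurons $\psi_1,\dots,\psi_d$, with $d\le N$, whose vectors $\psi_l(v)$ form a basis of maximal determinant of the span of all such vectors. By Cramer's rule, every small neuron has coordinates bounded by $1$ in this basis. By Lemma 5, if $\varphi$ is real, holomorphic and bounded by $1$ on $\Omega_\rho$, then $\varphi(v)$ has coordinates bounded by $e^{2X^3}$.

Put $\kappa=2e^{2X^3-X^4}$. For $t\in[-\kappa,\kappa]^{nd}$, apply the layers $u\mapsto u+t_{jl}\psi_l(u)e_j$, in a fixed order, to $z+Z(z)$. The result is

$$
z+Z(z)+\sum_{j,l}t_{jl}\psi_l(z)e_j+H_t(z),\qquad \sup_{\Omega_\rho}|H_t|\le C(nN\kappa)^2,
$$

where $H_t$ is real, holomorphic and continuous in $t$.

Send $t$ to minus the coordinates of $(Z+H_t)(v)$. These are bounded by $\kappa/2+Ce^{2X^3}(nN\kappa)^2\le\kappa$. Brouwer's theorem gives a fixed point, and the corresponding network ends at $v$. Its duration is at most $nN\kappa\le e^{-X}$. ∎

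*Proof of Proposition 3.* Since the $x_i$ are distinct, Lemma 5 shows that the values of small neurons span $\mathbb R^N$. Compose the flows of $nN$ fields $\psi_le_j$ that are independent on the samples, for small signed times, and use $W=0$ for the remaining time. By the inverse function theorem, the outputs fill an open subset of $\mathbb R^{nN}$.

Networks of depth $L$ depend smoothly on $L(2np+p+1)$ parameters. If this number is less than $nN$, their outputs form a null set. ∎

## 5 Nearly linear depth

We assume (A1) and (A2), and set

$$
m=X^4,\qquad Q=K(\log X)/\delta .
$$

Until the final count of layers, the constants $c,C$ depend only on $\sigma$ and $q$, and not on $C_0$.

### 5.1 A Banach algebra for the errors

Let $U_\rho=\{z\in\mathbb C^n:|\operatorname{Re}z|<K+1,\ |\operatorname{Im}z|<\rho\}$. For a bounded holomorphic function on $U_\rho$, define

$$
\|\varphi\|_\rho=\inf_\nu\left\{\int e^{\rho|\xi|_1}\,d|\nu|(\xi)+e^m\sup_{z\in U_\rho}\Big|\varphi(z)-\int e^{i\xi\cdot z}d\nu(\xi)\Big|\right\},
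$$

where $\nu$ ranges over complex measures on $\mathbb R^n$. The first term measures what neurons can synthesize cheaply. The second term allows a remainder small enough for Lemma 5.

This norm lies between $\sup|\varphi|$ and $e^m\sup|\varphi|$, so it is complete. It is nondecreasing in $\rho$. It is also submultiplicative: one convolves the two measures and puts the three other terms of the product in the remainder. For vector-valued functions we take the maximum over the components.

The next lemma shows that the extreme precision $e^{-m}$ costs only a power of $\log m$.

**Lemma 7.** *Let $\alpha\ge1$, $0<\gamma\le1$ and $\alpha\rho\le\beta-\gamma$. Put $P=(K+1)\alpha+\beta\log(4m)$. Let $F$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le\beta-\gamma/2$, and suppose that on this strip*

$$
|F(\zeta)|\le M\exp\big((|\operatorname{Re}\zeta|-P)_+/(2\beta)\big).
$$

*Then $\|F(a\cdot z)\|_\rho\le CPM/\gamma$ for every real $a$ with $|a|_1\le\alpha$.*

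*Proof.* Use the window

$$
\chi(\zeta)=\big(1-\exp(-e^{(P+\zeta)/\beta})\big)\big(1-\exp(-e^{(P-\zeta)/\beta})\big).
$$

On the strip, $w=e^{(P\pm\zeta)/\beta}$ satisfies $\operatorname{Re}w\ge|w|/2$, and so $|1-e^{-w}|\le\min(2,|w|)$. It follows that $|\chi(\zeta)|\le4\exp(-(|\operatorname{Re}\zeta|-P)_+/\beta)$. It also follows that $|1-\chi|\le3e^{-2m}$ when $|\operatorname{Re}\zeta|\le(K+1)\alpha$.

Thus $F\chi$ has $L^1$ norm at most $CPM$ on each horizontal line of the strip. Shifting the contour bounds its Fourier transform by $CPMe^{-(\beta-\gamma/2)|\omega|}$. Fourier inversion then represents $(F\chi)(a\cdot z)$ by a measure on the line $\xi=\omega a$, of weighted mass at most $CPM/\gamma$. The remainder is at most $3Me^{-2m}$ on $U_\rho$. ∎

**Lemma 8.** *Let $\alpha,\gamma,\rho$ be as in Lemma 7. Consider blocks $f$ with $\|W\|\le K$, $\|A\|\le\alpha$ and $|b|\le b_*$. There is $1\le\Lambda\le(Q\alpha(1+b_*)/\gamma)^C$ such that each map $Y\mapsto f\circ(\mathrm{id}+Y)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the ball $\|Y\|_\rho\le1/\Lambda$.*

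*Consequently, let $\mathcal N$ be a network of such blocks $f_\ell$, of duration $H$. If $\|Z\|_\rho+\Lambda H\le1/\Lambda$, then*

$$
\Big\|\mathcal N\circ(\mathrm{id}+Z)-\mathrm{id}-Z-\sum h_\ell f_\ell\Big\|_\rho\le\Lambda H\big(\|Z\|_\rho+\Lambda H\big).\tag{5.1}
$$

*Proof.* By (A2), $|\sigma(\zeta)|\le C\gamma^{-C}(1+|\zeta|)$ when $|\operatorname{Im}\zeta|\le\beta-\gamma/4$. Apply Lemma 7 to $\sigma(\cdot+b+w)$ for complex $|w|\le\gamma/4$. Cauchy's formula in $w$ gives

$$
\|\sigma^{(k)}(a\cdot z+b)\|_\rho\le k!\,(4/\gamma)^k\,C\gamma^{-C}P(P+b_*).
$$

The series $\sum_k\sigma^{(k)}(a\cdot z+b)(a\cdot Y)^k/k!$ and its derivative in $Y$ therefore converge geometrically for $\|Y\|_\rho\le\gamma/(16\alpha)$. This proves the first claim.

By induction, every intermediate displacement in $\mathcal N\circ(\mathrm{id}+Z)$ has norm at most $\|Z\|_\rho+\Lambda H$. The Lipschitz bound then gives (5.1). ∎

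### 5.2 Synthesis of an error by neurons

Fix $\omega_0>0$ with $\widehat{\sigma''}(\omega_0)\ne0$. Under (A3), take it large enough that the bound in (A3) holds for all $\omega\ge\omega_0$.

**Lemma 9.** *Let $\varphi$ be real, with $\|\varphi\|_\rho\le\eta\le1/3$ and $\rho\ge e^{-X}$. Let $\alpha\ge1$, $0<\gamma\le1$ and $0<\rho'\le\rho$ satisfy $\alpha\rho'\le\beta-\gamma$. Suppose that one of the following holds:*

- *(a) $\alpha\omega_0(\rho-\rho')\ge\log(1/\eta)$;*
- *(b) assumption (A3), together with $\alpha\rho\ge\beta+\gamma$.*

*Then, with $\Lambda=(Q\alpha\log(1/\eta)/\gamma)^C$ and for any $v_1,\dots,v_N\in\Omega$, we can write*

$$
\varphi(v_i)=\sum_lc_l\,\sigma(a_l\cdot v_i+b_l)+V(v_i),\qquad i\le N .
$$

*Here $\sum|c_l|\le\Lambda\eta$, $|a_l|_1\le\alpha$ and $|b_l|\le\Lambda$, and $V$ is real with $\|V\|_{\rho'}\le\Lambda\eta^2$.*

*Proof.* Write $\varphi=\int e^{i\xi\cdot z}d\nu+\varphi_0$, with $\int e^{\rho|\xi|_1}d|\nu|\le2\eta$ and $|\varphi_0|\le2\eta e^{-m}$. We work with complex coefficients and take real parts at the end. This replaces $V(z)$ by $(V(z)+\overline{V(\bar z)})/2$, which does not increase its norm. By Lemma 5, $\varphi_0(v)$ is a combination of small neurons of mass at most $\eta$.

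We next factor each frequency as $\xi=\omega a$.

- If $|\xi|_1\le\alpha\omega_0$, take $\omega=\omega_0$.
- In case (a), put the remaining frequencies in $V$. They contribute at most $2\eta e^{-\alpha\omega_0(\rho-\rho')}\le2\eta^2$.
- In case (b), take $\omega=|\xi|_1/\alpha$ for the remaining frequencies. Then $\rho|\xi|_1\ge(\beta+\gamma)\omega$.

In both cases $|a|_1\le\alpha$, and the retained frequencies satisfy

$$
\int\frac{1+\omega^2}{|\widehat{\sigma''}(\omega)|}\,d|\nu|\le C\gamma^{-2}\eta .\tag{5.2}
$$

For each of them,

$$
\widehat{\sigma''}(\omega)\,e^{i\xi\cdot z}=\int\sigma''(a\cdot z+b)e^{-i\omega b}\,db .
$$

Lemma 7 and (A2) give $\|\sigma''(a\cdot z+b)\|_{\rho'}\le CP\gamma^{-C}e^{-c(|b|-P)}$. Let $P'=P+c^{-1}\log(1/\eta)$. Choose a cutoff $0\le\vartheta\le1$ that equals $1$ on $[-P',P']$, is supported in $[-P'-1,P'+1]$, and has two derivatives bounded by an absolute constant.

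The part of the integral weighted by $1-\vartheta$ has norm at most $CP\gamma^{-C}\eta$, and goes into $V$. Two integrations by parts turn the other part into

$$
\int\sigma(a\cdot z+b)\,\big(\vartheta(b)e^{-i\omega b}\big)''\,db,
$$

which has mass at most $CP'(1+\omega^2)$. Integrating against $\nu$ and using (5.2) gives the stated bounds. On the points $v_i$, Carathéodory's theorem reduces the integral of neurons to a finite sum. ∎

### 5.3 Proof of Theorem 1

**Parameters.** Let $E$ be a large constant, and set

$$
B=\lceil Q^E\rceil,\qquad \tau=T/B,\qquad \eta_j=Q^{-E(3/2)^{j+1}},\qquad J=\lceil10\log X\rceil .
$$

Then $\eta_{j+1}=\eta_j^{3/2}$ and $\eta_J\le e^{-X^4}$. We choose radii $\rho_j$ and weight bounds $\alpha_j$ in one of two ways.

- *In the general case*, put $\gamma=\min(1,\beta/2)$, $\alpha_{-1}=K$ and
$$\alpha_j=\Big(2+\frac4{\omega_0\beta}\Big)\alpha_{j-1}\log\frac1{\eta_j},\qquad \rho_j=\frac\beta{2\alpha_{j-1}} .$$
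- *Under (A3)*, put $\gamma=\min(1,\beta)\,\delta/(4J+2)$ and $d_k=\alpha(1+k\delta/(2J+1))$. Then take $\alpha_j=d_{2j+2}$ and $\rho_j=\beta/d_{2j+1}$.

In both cases $\|A_t\|\rho_0\le\beta-\gamma$. For $0\le j<J$, we have $\alpha_j\rho_{j+1}\le\beta-\gamma$. Moreover, $(\eta_j,\alpha_j,\rho_j,\rho_{j+1})$ satisfies condition (a) of Lemma 9 in the first case and condition (b) in the second. In the second case $\alpha_j\le(1+\delta)\alpha$.

Put $l_j=\log(1/\eta_j)$. Since $\log Q\le l_j/E$ and $j+1\le3\log l_j$, both choices give

$$
\log(Q\alpha_jl_j/\gamma)\le Cl_j/E+C(\log l_j)^2 .
$$

We also have $l_j\ge E$. Hence, for any prescribed $C_1$, we can fix $E=E(\sigma,q,C_1)$ such that

$$
(Q\alpha_jl_j/\gamma)^{C_1}\le\eta_j^{-1/8}\qquad(0\le j<J).\tag{5.3}
$$

We take $C_1$ large enough to absorb all the powers of $\Lambda$ that appear below, and we fix $C_0$ last. Since $\log(1/\rho_J)=O(\log^2X)$, a large $C_0$ ensures $\rho_J\ge e^{-X}$.

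Divide $[0,T]$ into $B$ intervals of length $\tau$. Fix one of them, $[t_0,t_1]$, and set $v_i=u^i_{t_1}$. We build a network that maps every $u^i_{t_0}$ to $v_i$. All errors will be written as functions evaluated at these fixed points $v_i$.

**Main layers.** Let $\Lambda\le Q^C$ be given by Lemma 8 for the blocks of the control and the radius $\rho_0$. For $E$ large, $\Lambda^2\tau\le1/2$. Picard iteration in our Banach algebra then solves

$$
Y_t=-\int_t^{t_1}f(\mathrm{id}+Y_{t'},\theta_{t'})\,dt',\qquad \|Y_t\|_{\rho_0}\le\Lambda\tau .
$$

By uniqueness for the ODE, $u^i_{t_0}=v_i+Y_{t_0}(v_i)$. Moreover, $Y_{t_0}$ differs from $-\int f(\cdot,\theta_t)\,dt$ by at most $\Lambda^2\tau^2$ in norm.

The mean of an integrable vector-valued function lies in the convex hull of its values. Carathéodory's theorem therefore gives at most $nN+2$ values $\theta_\ell$ of the control, and steps with $\sum h_\ell=\tau$, such that

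$$
\sum h_\ell f(v_i,\theta_\ell)=\int_{t_0}^{t_1}f(v_i,\theta_t)\,dt\quad(i\le N),\qquad \sum h_\ell R(\theta_\ell)=\int_{t_0}^{t_1}R(\theta_t)\,dt .
$$

Apply these layers in any order. In (5.1), the first-order terms cancel at the points $v_i$. The new states are therefore $v_i+Z_0(v_i)$, where $Z_0$ is real and $\|Z_0\|_{\rho_0}\le3\Lambda^2\tau^2\le\eta_0$.

**Correcting layers.** Suppose the states are $v_i+Z_j(v_i)$, with $Z_j$ real and $\|Z_j\|_{\rho_j}\le\eta_j$. Apply Lemma 9 to each component of $Z_j$. Let $\Lambda_j$ be its constant, and collect the remainders in $V_j$.

A product of convex hulls is the convex hull of the product. Carathéodory's theorem in $\mathbb R^{nN}$ thus gives at most $nN+1$ diagonal layers, of duration at most $\Lambda_j\eta_j$, such that

$$
Z_j(v_i)+\sum h_\ell f_\ell(v_i)=V_j(v_i),\qquad i\le N .
$$

Append these layers, and use (5.1) at the radius $\rho_{j+1}$. Its hypothesis follows from (5.3). The new states are $v_i+Z_{j+1}(v_i)$, where $Z_{j+1}$ is the sum of $V_j$ and the remainder in (5.1). By (5.3),

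$$
\|Z_{j+1}\|_{\rho_{j+1}}\le\eta_j^{15/8}\le\eta_{j+1},\qquad \sum h_\ell(1+\|A_\ell\|+|b_\ell|)^q\le\eta_j^{7/8}.
$$

After $J$ rounds, Lemma 6 applies and brings the states exactly to the $v_i$.

**Count.** Concatenate the $B$ networks. The correcting layers have total weighted duration at most

$$
B\big(2\eta_0^{7/8}+3^qe^{-X}\big)\le4Q^{-5E/16}+3^qBe^{-X}\le\delta .
$$

The depth is at most $B(J+2)(nN+2)\le nNQ^{C}$, which gives the stated bound.

**Finite reference networks.** Suppose now that the reference is a residual network. Keep the at most $B$ layers whose time intervals contain a multiple of $\tau$ in their interior. The others form at most $B$ groups, each of duration at most $\tau$.

In each group, solve $Y_{\ell-1}=Y_\ell-h_\ell f(\mathrm{id}+Y_{\ell-1},\theta_\ell)$ backwards from $Y=0$, by contraction. These functions give the actual hidden states, because each of these layers is injective on $\mathbb R^n$: its residual part has Lipschitz constant at most $CK^2\tau<1$. The rest of the proof is unchanged, with sums in place of integrals. ∎

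## 6 General blocks with constrained weights

Under hard constraints, Fourier synthesis is no longer available. We create the missing directions by short excursions: follow a path, take one small step, and retrace the path.

Rescale state and time so that $f$ is holomorphic and bounded by $1$ on $\Omega_1$. This preserves (B1)–(B3). Constants now have the dependence allowed in Theorem 4.

### 6.1 Intermediate problem

**Proposition 10.** *Let $s$ be a sufficiently large integer, $\tau=T/\lceil16sT\rceil$ and $0<\delta\le1/2$. The flow $\Psi$ of any control over an interval of length $\tau$ is approximated within $2^{-s/13}$ on $\Omega_{1/16}$ by an admissible network of duration at most $(1+\delta)\tau$ and depth at most $(s/\delta)^{C\log s}$.*

At the price of an error $2^{-s}$, we may assume that the control is piecewise constant. Let $\mathcal A$ be a finite set of admissible fields that contains its values. We treat the elements of $\mathcal A$ as noncommuting letters, and we discard all monomials of degree greater than $s$.

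Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $G=\exp\mathfrak g$. A *word* is a product $U=e^{h_1a_1}\cdots e^{h_ka_k}$ with $a_i\in\mathcal A$ and $h_i\in\mathbb R$, read from left to right. Its duration is $|U|=\sum|h_i|$. By (B2), negative steps are admissible. We write $\mathrm{Ad}_UY=UYU^{-1}$.

In this section, $\|Y\|_r=\sum_w|Y_w|\,r^{-\deg w}$, where the sum runs over monomials. This norm is submultiplicative and nonincreasing in $r$. Hence

$$
\|\mathrm{Ad}_UY\|_r\le e^{2|U|/r}\|Y\|_r .\tag{6.1}
$$

Majorizing the power series by $-\log(2-e^\eta)-\eta$ gives

$$
\sum\|Y_i\|_r\le\eta\le\tfrac14\quad\Longrightarrow\quad\Big\|\log\prod e^{Y_i}-\sum Y_i\Big\|_r\le2\eta^2 .\tag{6.2}
$$

A piecewise continuous path $Y(t)$ in $\mathfrak g$ has a *formal endpoint*, obtained by solving $\dot g=gY(t)$ from $g=1$. By passing to the limit, (6.2) also holds for such paths.

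For $Y\in\mathfrak g$ with homogeneous parts $Y^{(k)}$, let $\hat Y=\sum\hat Y^{(k)}$ be the vector field obtained by evaluating the brackets, with the convention $[a,a']=Da'\,a-Da\,a'$.

Fix a finite $1/16$-net of $\Omega$. Let $\mathfrak i$ consist of those $Y$ such that, for every $k$, all derivatives of $\hat Y^{(k)}$ of order at most $s-k$ vanish on the net. A bracket with a letter loses at most one order of vanishing, so $\mathfrak i$ is an ideal. Its codimension is at most $D=\lceil Cs^{n+1}\rceil$, independently of $\mathcal A$. We write $\equiv$ for equality in $G/\exp\mathfrak i$.

**Lemma 11.** *Consider two paths in $\mathfrak g$, each with $\int\|Y(t)\|_{1/(4s)}\,dt\le1$. If their formal endpoints are congruent, the flows of the two fields $\hat Y(t)$ differ by at most $2^{-s}$ on $\Omega_{1/16}$.*

*Proof.* View the letters as derivations. By Cauchy's estimates, a monomial of degree $k\le s$ applied to the identity map is bounded by $(2s)^{k-1}$ on $\Omega_{1/2}$. On this set we therefore have

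$$
\Big|\sum_k\zeta^k\hat Y^{(k)}\Big|\le\frac1{2s}\|Y\|_{1/(4s)},\qquad|\zeta|\le2 .\tag{6.3}
$$

Given $z\in\Omega_{1/16}$, choose a net point $z_0$ with $|z-z_0|\le1/8$. Follow the field in (6.3) from $z_0+\zeta(z-z_0)$. For either path, the endpoint is holomorphic in $|\zeta|<2$ and lies within $1/2$ of $z_0$.

Modulo $\zeta^{s+1}$, these fields define a homomorphism from $\mathfrak g$ to the vector fields on the space of jets $z_0+\zeta z_1+\dots+\zeta^sz_s$. The resulting fields are triangular, hence complete. A homomorphism into complete vector fields integrates to a right action of the simply connected group $G$ [20]. The ideal $\mathfrak i$ acts trivially by its definition.

The two endpoints thus agree up to order $s$ at $\zeta=0$. Their difference is bounded by $1$, so Schwarz's lemma at $\zeta=1$ gives the claim. ∎

An Euler layer is not the flow of its field, and it cannot be undone exactly by changing the sign of its step. The next lemma deals with this. The layer $\mathrm{id}+ha$ is the flow from $0$ to $h$ of the field $B_{a,t}=a\circ(\mathrm{id}+ta)^{-1}$.

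**Lemma 12.** *The set $\mathcal A$ can be enlarged so that the following holds. For $0<r_0\le1/(4s)$, there are an integer $\Gamma$ with $r_0^{-2}\le\Gamma\le(s/r_0)^C$ and paths $Y_a(t)\in\mathfrak g$ such that, for $a\in\mathcal A$ and $|t|\le1/\Gamma$,*

$$
\|Y_a(t)-a\|_{r_0}\le1,\qquad \sup_{\Omega_{1/2}}|B_{a,t}|\le1,\qquad \sup_{\Omega_{1/2}}|\hat Y_a(t)-B_{a,t}|\le3\cdot2^{-s/12}.
$$

*For $|h|\le1/\Gamma$, the formal endpoint $\ell(h,a)$ of $Y_a$, run from $0$ to $h$, satisfies*

$$
\|\log\ell(h,a)-ha\|_{r_0}\le\Gamma h^2 .\tag{6.4}
$$

The proof is in Appendix A. We call a product of elements $\ell(h,a)$ with $|h|\le1/\Gamma$ a *formal network*.

Let $\mathcal K_r$ be the closed convex hull of the elements $\pm\mathrm{Ad}_Ua$, with $a\in\mathcal A$ and $|U|\le r$. These are the directions produced by excursions.

**Lemma 13.** *If $Z\in\mathfrak g$ and $\|Z\|_r\le1$, then $Z\in r\mathcal K_{s^2r}$. Moreover, $\mathcal K_{(1+s^{-2})r}\subset3\mathcal K_r$.*

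*Proof.* A real polynomial $\pi$ of degree at most $s$ that is bounded by $1$ on $[-1,1]$ satisfies $|\pi'(0)|\le s$ (Bernstein). It also satisfies $|\pi(1+s^{-2})|\le\cosh\sqrt2<3$ (Chebyshev).

Let $\phi$ be a linear form bounded by $1$ on $\mathcal K_{s^2r}$. For $k\le s$, the polynomial

$$
\phi\big(\mathrm{Ad}_{e^{t_1a_1}\cdots e^{t_{k-1}a_{k-1}}}a_k\big)
$$

is bounded by $1$ on $[-sr,sr]^{k-1}$. Bernstein's inequality in each variable gives $|\phi([w])|\le r^{1-k}$ for the bracket $[w]=[a_1,[\dots,[a_{k-1},a_k]]]$.

Every Lie element satisfies Dynkin's formula $Z=\sum_wZ_w[w]/\deg w$ [21]. Hence $|\phi(Z)|\le r$, and the first claim follows by separation.

For the second claim, multiply all steps of a word $U$ by $t$. Then $\phi(\mathrm{Ad}_Ua)$ is a polynomial of degree at most $s$ in $t$, for any linear form $\phi$. Apply Chebyshev's inequality and separation. ∎

### 6.2 Recursion over time scales

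Let $M=\lceil(2Ds/\delta)^{C_2}\rceil$, where $C_2$ is a large absolute constant. Put $J=\lceil\log_2s\rceil$ and $r_0=\tau M^{-J}$. Take $\Gamma$ from Lemma 12, so that $\Gamma\ge M^2$. The constants in $O(\cdot)$ below are absolute.

We say that $\mathrm P(r,\eta,\kappa,L)$ holds if, for every word $g$ with $|g|\le r$, there is a formal network $\mathcal N$ of depth at most $L$ and duration at most $\kappa r$ such that

$$
\mathcal N\equiv g\,e^Z\qquad\text{for some }Z\in\mathfrak g\text{ with }\|Z\|_r\le\eta .
$$

**Initialization.** *$\mathrm P(r_0,\Gamma^{-3},1,D\Gamma^5)$ holds.*

Cut $g$ into $\Gamma^5$ words $g_i$ of duration at most $r_0\Gamma^{-5}$. Let $V_i$ be the degree-one part of $\log g_i$. By Carathéodory's theorem, it equals modulo $\mathfrak i$ a combination $V_i'=\sum_{l\le D}h_la_l$ of mass at most $r_0\Gamma^{-5}$.

Put $\mathcal N_i=\prod_l\ell(h_l,a_l)$ and $e^{Z_i}=g_i^{-1}e^{V_i-V_i'}\mathcal N_i$, so that $\mathcal N_i\equiv g_ie^{Z_i}$. The logarithms of the elementary factors of $e^{Z_i}$ have total norm $O(\Gamma^{-5})$. By (6.4), their sum has norm at most $\Gamma^{-9}$. Hence (6.2) gives $\|Z_i\|_{r_0}=O(\Gamma^{-9})$.

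Move all the errors in $\prod g_ie^{Z_i}$ to the right by conjugation. By (6.1) and (6.2), the total error is $O(\Gamma^{-4})\le\Gamma^{-3}$.

**Induction.** *Let $r_0\le r\le\tau/M$, $\eta\le\Gamma^{-3}$ and $\kappa\le2$. Then*

$$
\mathrm P(r,\eta,\kappa,L)\ \Longrightarrow\ \mathrm P\big(Mr,\ \Gamma^2\eta^2,\ \kappa+M^{-1/2},\ 2ML\big).
$$

Write $g=g_1\cdots g_M$ with $|g_i|\le r$, and put $p_i=g_{i+1}\cdots g_M$. By Lemma 13, the elements

$$
\mathrm{Ad}_{p_i^{-1}U}\,a,\qquad i\le M,\quad |U|\le s^4r,\quad a\in\mathcal A,
$$

span $\mathfrak g/\mathfrak i$. Choose among them a basis whose determinant is at least half the supremum. By Cramer's rule, every element of every set $\mathrm{Ad}_{p_i^{-1}}\mathcal K_{s^4r}$ has coordinates bounded by $2$.

For each of the at most $D$ chosen triples $(i,U,a)$, insert $UU^{-1}$ after $g_i$, leaving a slot between $U$ and $U^{-1}$. The product is still $g$. Cut the excursions into words of duration at most $r$. Together with the $g_i$, this gives at most $M+2s^4D\le2M$ pieces. Replace each piece by the formal network supplied by the hypothesis.

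Each replacement creates an error $e^Z$ with $\|Z\|_r\le\eta$. Moved to the right, this error has logarithm $\mathrm{Ad}_{p_i^{-1}U'}Z$, where $U'$ is trivial or an initial part of an excursion $U$. By Lemma 13,

$$
\mathrm{Ad}_{U'}Z\in\eta r\,\mathcal K_{s^4r+s^2r}\subset3\eta r\,\mathcal K_{s^4r}.
$$

Thus the excursions can cancel their own errors as well as those of the main path. The sum of all these logarithms has coordinates bounded by $12M\eta r\le1/\Gamma$. In the slot of $(i,U,a)$, insert $\ell(h,a)$, where $h$ is minus the corresponding coordinate.

The resulting formal network is congruent to $g\prod e^{Y_l}$, where the $Y_l$ come from the errors and from the slots. All conjugating words have duration at most $2Mr$. By (6.1) and (6.4),

$$
\sum\|Y_l\|_{Mr}=O(M\eta),\qquad \Big\|\sum Y_l-S\Big\|_{Mr}=O(D\Gamma\eta^2)\quad\text{for some }S\in\mathfrak i .
$$

Put $e^{Z'}=e^{-S}\prod e^{Y_l}$. The network is congruent to $ge^{Z'}$, and (6.2) gives

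$$
\|Z'\|_{Mr}=O\big((D\Gamma+M^2)\eta^2\big)\le\Gamma^2\eta^2 .
$$

The duration is at most $\kappa Mr+5s^4Dr\le(\kappa+M^{-1/2})Mr$. The depth is at most $(M+2s^4D)L+D\le2ML$. This completes the induction.

*Proof of Proposition 10.* After $j$ steps the error is $\Gamma^{-2-2^j}$, and $\kappa\le1+JM^{-1/2}\le1+\delta$ throughout. Apply the result of $J$ steps to the word $g$ of the control. We obtain a formal network $\mathcal N\equiv ge^Z$ with $\|Z\|_\tau\le2^{-s}$. Its duration is at most $(1+\delta)\tau$, and its depth is at most $D\Gamma^5(2M)^J\le(s/\delta)^{C\log s}$.

Since $\tau\le1/(16s)$, the paths that define $\mathcal N$ and $ge^Z$ satisfy the hypothesis of Lemma 11. By (6.3), the flow of $\hat Z$ moves points by at most $2^{-s}$.

Finally, replace each $\hat Y_a(t)$ by $B_{a,t}$. This turns the flow of $\mathcal N$ into an admissible residual network. By Lemma 12, Cauchy's estimates and Grönwall's inequality, the output changes by at most $C2^{-s/12}$. For large $s$, the total error is at most $2^{-s/13}$. ∎

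### 6.3 Proof of Theorem 4

Divide $[0,T]$ into $B=\lceil16sT\rceil$ equal intervals. On each, apply Proposition 10 with $\delta$ replaced by $\delta/(2T+2)$. The total duration is then at most $T+\delta/2$.

For part 1, take $s=\lceil20X^4\rceil$, and choose $c_0$ so small that small neurons give admissible fields. On one interval, let $\mathcal N$ be the network and let $v_i$ be the final states of the samples. The function $Z=\mathcal N\circ\Psi^{-1}-\mathrm{id}$ is real and holomorphic on $\Omega_{1/32}$, and $|Z|\le2^{-s/13}\le e^{-X^4}$ there.

Lemma 6 therefore brings the samples exactly to the $v_i$. Over all intervals, this adds at most $BnN$ layers, of duration at most $Be^{-X}\le\delta/2$. The total depth is at most $\exp(C\log^2(N/\delta))$.

For part 2, concatenate the networks without correction. Admissible fields have derivative at most $2$ on $\Omega_{1/2}$. By induction over the intervals, the states stay in $\Omega_{1/16}$ at the junctions, and the total error is at most $Be^{4T}2^{-s/13}$. This is at most $\varepsilon$ for $s=\lceil C\log(1/\varepsilon)\rceil$, and the depth bound follows. ∎

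## 7 Conclusion

For the analytic architectures considered here, a bounded continuous-depth network can be replaced exactly, on any $N$ samples, by a residual network whose depth does not depend on the position of the samples. The price is an arbitrarily small increase of the budget. The depth is nearly linear in $N$ for one-hidden-layer blocks with penalized weights. It is quasi-polynomial for general sign-symmetric blocks that include single neurons, in fixed dimension and under hard constraints. Computing such networks efficiently would give depth-adaptive training a coarsening step that leaves every training prediction unchanged. This remains open.

## Appendix A. Proof of Lemma 12

**Expansion of an Euler layer.** For $z\in\Omega_{1/2}$ and complex $|t|\le1/8$, the equation $u=z-ta(u)$ is solved by contraction in the ball $|u-z|\le1/8$. Thus $B_{a,t}(z)=a(u)$ is holomorphic and bounded by $1$. Write $B_{a,t}=\sum_kt^kB_k$, so that $|B_k|\le8^k$.

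Differentiating the identity $B_{a,t}(u+ta(u))=a(u)$ in $t$ gives

$$
B_0=a,\qquad (k+1)B_{k+1}=-\sum_{i+j=k}DB_i\,B_j .
$$

By induction, $B_k$ is a combination, of mass at most $1$, of expressions built from $k+1$ copies of $a$ by $k$ operations $(Y,Z)\mapsto DZ\,Y$.

**Reduction to brackets.** Fix $i$, and let $L_p$ be the operator $Z\mapsto[u_i^pe_i,Z]$. For $k=0,1$, we claim that

$$
\pi_i^kZ:=-\tfrac14\big(L_0L_{k+2}-2L_1L_{k+1}+L_2L_k\big)Z=u_i^kZ_ie_i .\tag{A.1}
$$

On the $l$-th component, $L_p$ acts as $u_i^p\partial_i+\epsilon p\,u_i^{p-1}$, where $\epsilon=-1$ if $l=i$ and $\epsilon=0$ otherwise. Hence $L_pL_{k+2-p}$ sends $u_i^d$ to

$$
\big(d+\epsilon(k+2-p)\big)\big(d+k+1+(\epsilon-1)p\big)\,u_i^{d+k}.
$$

The second difference of this coefficient in $p$ is $2\epsilon(1-\epsilon)$. Differential operators that agree on monomials are equal, so (A.1) follows.

Direct computation also gives, for scalar functions $\varphi$ and $\chi$,

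$$
Y_je_i=-\pi_i^0[u_je_i,\pi_j^0Y]\quad(j\ne i),\qquad \partial_jZ_i\,e_i=\pi_i^0[e_j,Z],
$$

$$
2\varphi\chi\,e_i=[\varphi e_i,\pi_i^1(\chi e_i)]-[\pi_i^1(\varphi e_i),\chi e_i].
$$

Take $\varphi=Y_j$ and $\chi=\partial_jZ_i$, and sum over $i$ and $j$. This writes $DZ\,Y$ as a combination of brackets of mass at most $n^2$. Each bracket contains $Y$ once, $Z$ once, and at most ten fields $u_j^pe_i$ with $p\le3$.

Consequently, for $k\ge1$, $B_k$ is a combination of mass at most $n^{2k}$ of brackets with at most $12k$ entries. Each entry is $a$ or one of these monomial fields.

**Replacement of the monomial fields.** For each $p\le3$, choose a small $b$ with $\sigma^{(p)}(b)\ne0$. For a small fixed $c>0$, the function $w\mapsto\sigma(wu_j+b)$ differs on $[-c,c]$ from its Taylor polynomial of degree $s^2$ by at most $C2^{-s^2}$, uniformly for $u\in\Omega_1$.

Markov's inequality states that differentiation has norm at most $d^2$ on polynomials of degree $d$ on $[-1,1]$. By duality, the $p$-th derivative at $0$ is represented on polynomials of degree $s^2$ by a finitely supported measure on $[-c,c]$ of mass at most $Cs^{12}$.

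It follows that $u_j^pe_i$ lies within $Cs^{12}2^{-s^2}$, on $\Omega_1$, of a combination of admissible neurons of mass at most $\Lambda=Cs^{12}$. Add these neurons to $\mathcal A$.

For $1\le k\le s/12$, substitute these combinations into the brackets that represent $B_k$. This defines $Y_k\in\mathfrak g$. Multilinearity and Cauchy's estimates give, for large $s$,

$$
\sup_{\Omega_{1/2}}|\hat Y_k-B_k|\le(Cs)^{s+13}\,2^{-s^2}\le2^{-s}.
$$

We also have $\|Y_k\|_{r_0}\le\omega^k$, where $\omega=n^2(2\Lambda/r_0)^{12}$.

**Summary.** Set

$$
Y_a(t)=a+\sum_{1\le k\le s/12}t^kY_k,\qquad \Gamma=\lceil16\omega^2\rceil .
$$

For $|t|\le1/\Gamma$, we have $\|Y_a(t)-a\|_{r_0}\le2\omega|t|\le1$. On $\Omega_{1/2}$,

$$
|\hat Y_a(t)-B_{a,t}|\le2^{-s}+\sum_{k>s/12}2^{-k}\le3\cdot2^{-s/12}.
$$

Finally, $\|Y_a(t)\|_{r_0}\le2\omega$. For $|h|\le1/\Gamma$, estimate (6.2) therefore gives

$$
\|\log\ell(h,a)-ha\|_{r_0}\le\omega h^2+8\omega^2h^2\le\Gamma h^2 .\qquad ∎
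$$
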